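# Tight Context-Switch Bounds for Flexible Mixed-Criticality Tasks with Arbitrary Service Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible mixed-criticality (FMC) model of Chen et al., high-criticality tasks switch mode one at a time, and the user may lower the low-criticality service levels in any way that passes a utilization test. The associated scheduler, FMC-EDF-VD, is meant to support every such tuning with only the context switches of EDF. We show that no on-line scheduler can do this. For implicit-deadline sporadic tasks on one processor of speed $1+\varepsilon$, supporting all tunings that pass the test takes $\Theta(1/\varepsilon)$ amortized context switches per job in the worst case, as $\varepsilon\to0$. The lower bound holds for four tasks, in a run without any overrun. At unit speed the number is unbounded, even if all periods are within a factor of two. The matching upper bound comes from a new algorithm, and depends on neither the number of tasks nor their periods. We also show that the test is unsafe for FMC-EDF-VD itself, and we find the exact threshold speeds above which it becomes safe: $4/3$ under uniform tuning, and $1+1/\sqrt2$ under dropping-off or arbitrary tuning.

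## 1 Introduction

A mixed-criticality (MC) system runs tasks with different assurance requirements on a shared processor [2]. Each high-criticality task has an optimistic and a pessimistic execution budget. In the classic model, the first job to exceed its optimistic budget changes the mode of the whole system, and all low-criticality work is discarded [3].

Chen et al. [1] proposed the FMC model to avoid this abrupt reaction. An overrun changes the mode of one task only, and a utilization test says how much low-criticality utilization must be given up in exchange. The proposal has two attractions.

- **Flexibility.** The user decides which low-criticality tasks lose service. Every run-time tuning strategy that satisfies the test is allowed.
- **Low overhead.** The scheduler is a variant of EDF, so it makes a constant number of context switches per job. In the experiments of [1], the Pfair-based alternative [4] makes about forty times as many.

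In this paper, we ask how far these two properties can be combined. Call a task set with a tuning strategy *accepted* if it passes the test of [1], evaluated for a unit-speed processor. We prove the following for implicit-deadline sporadic tasks on one processor.

- **A lower bound for all schedulers.** There are accepted four-task systems on which every correct on-line scheduler of speed at most $1+\varepsilon$ needs $\Omega(1/\varepsilon)$ context switches per job (Theorem 1). The strategy simply pairs each high-criticality task with one low-criticality task to drop. If the dropped tasks are chosen at run time, the same bound holds for synchronous periodic systems with $O(1/\varepsilon)$ tasks (Theorem 2).
- **A matching algorithm.** Speed $1+\varepsilon$ and $O(1+1/\varepsilon)$ amortized context switches per job suffice for every accepted system (Theorem 3).
- **The exact speed needed by FMC-EDF-VD.** At unit speed, FMC-EDF-VD can miss a high-criticality deadline on an accepted system, contrary to [1, Thm. 2]. Its threshold speed is $4/3$ for the uniform strategy of [1], and $1+1/\sqrt2\approx1.707$ for the dropping-off strategy and for arbitrary strategies (Theorem 4).

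Thus the service levels promised in [1] can be delivered with arbitrarily little extra speed, but not with an overhead that stays bounded as the extra speed vanishes. Theorems 1 and 2 use strategies that [1] permits but does not evaluate. We make no such lower-bound claim for its two built-in strategies.

## 2 Related Work

EDF with virtual deadlines (EDF-VD) has the optimal speedup factor $4/3$ in the classic dual-criticality model [3]. Several later models confine the effect of an overrun, using interference graphs [5], components [6], or task groups [4]. The pairing in Theorem 1 is a very small instance of the dependencies considered in [4], [5]. MC-ADAPT [7], the closest relative of FMC, combines task-level mode switches with EDF-VD and reports a speedup factor of $1.619$ for task dropping. We know of no earlier lower bound on context switches in these models.

Fluid MC scheduling gives each high-criticality task one rate before an overrun and another after it [8], [9]. It has been extended to degraded service [10] and related to virtual deadlines [11]. Our Lemma 1 reads the FMC test in this two-rate language. Fluid rates are usually realized by fixed quanta [12] or by slicing time at deadlines [13]. The resulting number of context switches per job depends on the periods or on the number of tasks. Blue et al. [14] convert rate schedules with few preemptions, in a setting with predicted job sizes instead of hard deadlines.

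It is well known that EDF cannot always reuse a task's bandwidth as soon as that task is slowed down. Elastic scheduling therefore delays the reuse [15], [16], and mode-change analyses give up utilization [17], [18]. The reciprocal $2-\sqrt2$ of our constant $1+1/\sqrt2$ occurs in [18] as a bound for a different, fixed-priority problem. Fairness under task arrivals and departures was studied in [19]. Serving the most backlogged client first, and analyzing all backlog levels together, are ideas from cup games [20], [21].

Compared with this work, FMC does not allow the reuse to be delayed, because an overrun cannot be postponed. We bound the cost of immediate reuse for every on-line scheduler. Our algorithm matches this bound while meeting hard deadlines on arbitrarily different time scales.

## 3 System Models and Background

### 3.1 FMC task model

**Task model.** We follow [1], and cite its statements by their numbers in the arXiv version. The task set is $\gamma_{LO}\cup\gamma_{HI}$. Task $\tau_i$ releases jobs at least $T_i$ apart, each due $T_i$ after its release. A low-criticality job needs at most $C_i^{LO}$ units of work. A high-criticality job needs at most $C_i^{HI}$, where $C_i^{HI}>C_i^{LO}>0$. It *overruns* when it has received $C_i^{LO}$ without completing.

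**Utilization.** Let $u_i^{LO}=C_i^{LO}/T_i$ and $u_i^{HI}=C_i^{HI}/T_i$. The sums of $u_i^{LO}$ over $\gamma_{LO}$ and over $\gamma_{HI}$ are $u_{LO}^{LO}$ and $u_{HI}^{LO}$. The sum of $u_i^{HI}$ over $\gamma_{HI}$ is $u_{HI}^{HI}$.

**Service level.** At time $t$, each $\tau_i\in\gamma_{LO}$ has a service level $z_i(t)\in[0,1]$. Its job is stopped for good once it has received at least $z_i(t)C_i^{LO}$. We write
$$u_{LO}(t)=\sum_{\tau_i\in\gamma_{LO}}z_i(t)\,u_i^{LO}.$$
A job is *pending* from its release until it completes or is stopped.

### 3.2 Execution semantics

- **Start.** All tasks are in low-criticality mode, and all service levels are $1$.
- **Mode switch.** When a job of a task in low-criticality mode overruns, that task alone enters high-criticality mode. The user's *tuning strategy* then chooses new service levels, based on the history so far.
- **Return.** When no job is pending, all modes and service levels are reset.

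A processor of speed $s\ge1$ performs $s$ units of work per time unit. Time is continuous, and context switches take no time. An on-line scheduler knows the task set and the strategy, but not future releases or execution requirements. It is *correct* if, in every run, each job completes or is stopped by its deadline.

A *segment* is a maximal interval in which one job executes. We count one context switch per segment.

### 3.3 The utilization test and FMC-EDF-VD

Let $x=u_{HI}^{LO}/(1-u_{LO}^{LO})$. For $\tau_i\in\gamma_{HI}$, define two rates and a *charge*:
$$\theta_i^{LO}=\frac{u_i^{LO}}{x},\qquad \theta_i^{HI}=\frac{u_i^{HI}-u_i^{LO}}{1-x},\qquad g_i=\max\{0,\ \theta_i^{HI}-\theta_i^{LO}\}.$$

**Definition 1.** A task set with a tuning strategy is *accepted* if the following hold.

1. We have $0<x<1$ and $\sum_{\tau_i\in\gamma_{HI}} g_i\le u_{LO}^{LO}$.
2. At each mode switch of a task $\tau_i$, no service level increases, and $u_{LO}(t)$ decreases by at least $g_i$.

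The discriminant of [1] is $\phi(\tau_i)=u_i^{LO}/x-u_i^{HI}$, and $\theta_i^{HI}-\theta_i^{LO}=-\phi(\tau_i)/(1-x)$. Hence item 2 is exactly the condition of [1, Thm. 2]. Item 1 is the off-line test [1, Thm. 5] with zero mandatory utilization.

Two strategies are built into [1]. The *uniform* strategy keeps all service levels equal. The *dropping-off* strategy takes each charge from the low-criticality tasks in increasing order of utilization.

FMC-EDF-VD is preemptive EDF in which a high-criticality task has the virtual relative deadline $xT_i$ while in low-criticality mode, and its real deadline otherwise.

Put $\theta_i(t)=\theta_i^{LO}$ while $\tau_i$ is in low-criticality mode, and $\theta_i(t)=\max\{\theta_i^{LO},\theta_i^{HI}\}$ otherwise.

**Lemma 1.** *In an accepted system, at all times,*
$$u_{LO}(t)+\sum_{\tau_i\in\gamma_{HI}}\theta_i(t)\le1.$$

**Proof.** By the choice of $x$, equality holds at the start and after every return. A mode switch raises $\theta_i$ by $g_i$ and lowers $u_{LO}$ by at least $g_i$. ∎

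### 3.4 Motivational example

**Example 1.** Consider the following task set.

| Task | Criticality | $T_i$ | $C_i^{LO}$ | $C_i^{HI}$ |
|---|---|---|---|---|
| $\tau_1$ | HI | 150 | 6 | 60 |
| $\tau_2$ | HI | 100 | 1 | 55 |
| $\tau_3$ | LO | 140 | 70 | |

Here $x=1/10$, $g_1=0$ and $g_2=1/2=u_{LO}^{LO}$. The system is accepted under either built-in strategy: the mode switch of $\tau_1$ is free, and that of $\tau_2$ drops $\tau_3$.

Release $\tau_1$ and $\tau_3$ at time $0$ and $\tau_2$ at time $76$, each with its largest requirement. At unit speed, FMC-EDF-VD proceeds as follows.

| Interval | Task | Event at the end |
|---|---|---|
| $[0,6)$ | $\tau_1$ | overrun; its deadline moves from 15 to 150 |
| $[6,76)$ | $\tau_3$ | completion |
| $[76,77)$ | $\tau_2$ | overrun; its deadline moves from 86 to 176 |
| $[77,131)$ | $\tau_1$ | completion |
| $[131,185)$ | $\tau_2$ | completion, **9 time units late** |

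The step of [1] that fails is its Proposition 3. It would bound the deadline $140$ of $\tau_3$ by $76+x(176-76)=86$.

The cause is that $\tau_3$ ran ahead of its rate at the expense of $\tau_1$, so dropping it at time $77$ recovered none of that work. A scheduler must therefore keep a task that may be dropped from getting far ahead of one that may survive. We next show what this costs when either of two tasks may be the one dropped.

## 4 Lower Bounds on Context Switches

### 4.1 The bounds

**Theorem 1.** *Let $0<\varepsilon<1/2$, and let $\rho\ge1$ be an integer. There is an accepted system of four sporadic tasks, with periods within a factor $\rho+1$ of each other, and an infinite overrun-free job sequence with the following property. Every on-line scheduler that is correct for this system at a speed $s\in[1,1+\varepsilon]$ splits every job of the sequence into at least*
$$\frac{1}{32\,\big(\varepsilon+\sqrt{\varepsilon/\rho}\,\big)}$$
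*segments. The tuning strategy drops one fixed partner for each high-criticality task that switches mode.*

We note three consequences.

- With $\rho=\lceil1/\varepsilon\rceil$, every job needs at least $1/(64\varepsilon)$ segments.
- With $s=1$, $\rho=1$ and $\varepsilon\to0$, the number of segments per job is unbounded, although there are only four tasks and their periods are within a factor of two.
- A priority-driven scheduler that changes each job's priority a bounded number of times makes $O(1)$ context switches per job. So no other choice of virtual deadlines makes EDF-VD correct for all accepted systems at unit speed.

In the sequence of Theorem 1, the high-criticality tasks release no jobs. The next theorem shows that the overhead can persist when all tasks release at their maximum rate.

**Theorem 2.** *Let $0<\varepsilon\le1/10$ and $K=\lfloor1/(10\varepsilon)\rfloor$. There is an accepted system with one high-criticality task and $2K$ low-criticality tasks, whose strategy selects the dropped tasks at run time, with the following property. Suppose releases are known to be synchronous and periodic. Every on-line scheduler that is correct at a speed $s\in[1,1+\varepsilon]$ still uses at least $K/3$ segments per job, on average over each hyperperiod of an overrun-free run.*

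In both proofs we put $u=(1-\varepsilon)/2$, so that
$$s\le2u+2\varepsilon.\tag{1}$$

### 4.2 The proof of Theorem 1

**The system.** Let
$$K=\Big\lceil\frac1{2\sqrt{\rho\varepsilon}}\Big\rceil,\qquad T=\frac1{\rho+1/K}.$$
The low-criticality tasks $A_1,A_2$ have period $1$ and utilization $u$. The high-criticality tasks $H_1,H_2$ have period $T$, low utilization $\varepsilon^2/2$ and high utilization $u$. A mode switch of $H_i$ sets the service level of $A_i$ to zero and leaves the other level unchanged.

We have $x=\varepsilon$, $\theta_i^{LO}=\varepsilon/2$ and $\theta_i^{HI}<1/2$. Thus $g_i<u$, and the system is accepted.

In the overrun-free sequence, $A_1$ and $A_2$ release jobs of size $u$ at all nonnegative integer times. Fix one period and shift time so that it is $[0,1]$. Let $e_i(t)$ be the work done by time $t$ on the job of $A_i$ released at $0$.

**Neither job may fall far behind.** Fix $t\in[0,1]$. We have
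$$\frac{N-t}{T}=N\rho+\frac NK-\frac tT .$$
For $N=1,\dots,K$, the fractional parts of these numbers are equally spaced modulo $1$. Choose $N$ for which the fractional part is below $1/K$.

Consider another legal run, identical before $t$. In it, $H_1$ releases jobs of size $uT$ at times $t,t+T,\dots$, while $H_2$ releases nothing. The jobs of $H_1$ that are due by $N$ need at least $u(N-t-T/K)$ work. Task $A_2$ is never degraded, so it needs $uN-e_2(t)$ work in $[t,N]$.

The scheduler cannot distinguish the two runs before $t$. Correctness and (1) therefore give
$$uN-e_2(t)+u\Big(N-t-\frac TK\Big)\le(2u+2\varepsilon)(N-t).$$
The same argument applies with the indices exchanged. Rearranging, for $i=1,2$,
$$ut-e_i(t)\ \le\ \frac{1}{2\rho K}+2\varepsilon K\ \le\ \Lambda,\qquad\text{where }\Lambda=2\sqrt{\varepsilon/\rho}+2\varepsilon.\tag{2}$$

**Neither job may get far ahead.** Since $e_1(t)+e_2(t)\le st$, inequalities (1) and (2) give $e_i(t)-ut\le\Lambda+2\varepsilon$. Hence $e_i(t)-ut$ stays in an interval of width
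$$W=2\Lambda+2\varepsilon\le6\big(\varepsilon+\sqrt{\varepsilon/\rho}\big).$$

**Counting segments.** A segment that performs work $w$ lasts $w/s\le w$ time units. It raises $e_i(t)-ut$ by at least $w(1-u)$, so $w\le W/(1-u)$. Each job needs work $u$, and therefore has at least $u(1-u)/W$ segments. Finally, $u(1-u)=(1-\varepsilon^2)/4\ge3/16$. ∎

### 4.3 The proof of Theorem 2

Each low-criticality task has period $1$ and utilization $u/K$. The high-criticality task has period $1/K$, low utilization $\varepsilon^2$ and high utilization $u$. At a mode switch, the strategy drops the $K$ tasks whose current jobs were most advanced when the overrunning job was released, with ties broken by index. Again $x=\varepsilon$. The charge is below $1/2-\varepsilon<u$, so the system is accepted.

Take the run in which every job needs exactly $C_i^{LO}$, and shift one hyperperiod to $[0,1]$. Let $e_i(t)$ be the work done by time $t$ on the $i$th low-criticality job of this hyperperiod. For a set $R$ of $K$ such jobs, put
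$$\Lambda_R(t)=ut-\sum_{i\in R}e_i(t).$$

Let $t<1$ be a multiple of $1/K$, and let $R^*$ consist of the $K$ least advanced jobs at $t$, those the strategy would keep. Suppose that all high-criticality jobs released from $t$ onward need their full pessimistic budget. The first mode switch leaves $R^*$ at full service. A second switch can only follow a return, and by then all jobs of $R^*$ are complete. So all of $R^*$ must complete by time $1$, which requires
$$u-\sum_{i\in R^*}e_i(t)+u(1-t)\le(2u+2\varepsilon)(1-t).$$

This says $\Lambda_{R^*}(t)\le2\varepsilon(1-t)$. Since $R^*$ maximizes $\Lambda_R(t)$, the bound holds for every $R$. It also holds at $t=1$, when all the jobs are complete.

For the complement $\bar R$ of $R$, (1) gives $\Lambda_R(t)+\Lambda_{\bar R}(t)\ge-2\varepsilon t$. Consequently
$$|\Lambda_R(t)|\le2\varepsilon\quad\text{for all }R\text{ and all }t\in\{0,1/K,\dots,1\}.\tag{3}$$

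Suppose some set $R$ receives no work in a slot $[j/K,(j+1)/K)$. Then $\Lambda_R$ increases by $u/K\ge5\varepsilon(1-\varepsilon)>4\varepsilon$, contradicting (3). Thus at least $K+1$ low-criticality jobs execute in each slot, and at least $K$ segments begin there. The hyperperiod has $3K$ jobs and at least $K^2$ segments. ∎

## 5 A Matching Scheduling Algorithm

**Theorem 3.** *Let $\varepsilon>0$ and $m=19+\lceil24/\varepsilon\rceil$. There is an on-line scheduler that is correct at speed $1+\varepsilon$ for every accepted system. Up to any time, it uses at most $4m$ times as many segments as there have been job releases.*

We first solve an abstract problem. A *reservation* $J$ has a window $[a,d)$ of length $P$ and a rate $w_J(t)\ge0$. The rate is nonincreasing within the window and zero outside it. The scheduler learns the window at time $a\ge0$, and learns the rate as time passes. Only finitely many reservations start in any bounded interval, and
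$$\sum_Jw_J(t)\le1\quad\text{for all }t.\tag{4}$$
The goal is to give each $J$ at least $P\,w_J(d^-)$ units of service within its window, where $w_J(d^-)$ is its final rate. Note that (4) allows a freed rate to be reused immediately.

### 5.1 The algorithm

**Off-line step.** Put $\lambda=m/(m-19)$. By the choice of $m$, the speed $s=1+\varepsilon$ is at least $(m+5)/(m-19)$. That is,
$$s-\lambda\ge5\lambda/m.\tag{5}$$

**Run-time step.** Each reservation receives *tokens*, which entitle it to service. It stores them in a stack of *buckets*.

- **Tokens.** Let $\sigma_j=d-Pj^2/m^2$, so that $\sigma_m=a$ and $\sigma_0=d$. For $j=m-1,\dots,1$, token $j$ arrives at time $\sigma_j$ and has size $\lambda\int_{\sigma_{j+1}}^{\sigma_j}w_J$. We call $[\sigma_{j+1},\sigma_j)$ its *accrual interval*.
- **Buckets.** A token first fills the top bucket, if there is one, up to that bucket's capacity. Any positive remainder goes into a new top bucket, whose capacity is the full size of the token.
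- **Ranks.** The bottom bucket of $J$ has rank $r_J=\lceil2\log_2P\rceil$. The bucket $h$ places above it has rank $r_J-h$.
- **Service.** The processor serves the reservation that owns a bucket of smallest rank, and drains that bucket at rate $s$. Ties follow a fixed order on reservations.
- **Removal.** An empty bucket is removed. At time $d$, all remaining buckets of $J$ are discarded. Removals precede token arrivals at the same instant.

### 5.2 The proof of correctness

#### 5.2.1 Challenges

Tokens keep a reservation from getting ahead of $\lambda$ times its rate. The difficulty is to limit how far it falls behind. It may wait for many other reservations in turn, on many time scales, and each may be cancelled just after being served.

The algorithm addresses this in two ways. First, priority rises with backlog, so buckets high in a stack are short-lived (Lemma 3). Second, tokens shrink toward the deadline, so short-lived buckets that remain at the deadline are small (Lemma 4).

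#### 5.2.2 Concepts and notation

**Proposition 1.** *For every reservation:*

1. *every accrual interval is shorter than $2P/m$;*
2. *token sizes are nonincreasing in time;*
3. *each token creates at most one bucket, and all buckets below the top are full.*

**Proof.** The accrual interval of token $j$ has length $(2j+1)P/m^2$. These lengths decrease in time, and $w_J$ is nonincreasing. This gives the first two items. For the third, the remainder of a token fits in the bucket it creates. A bucket is covered only when it is full, and only top buckets are drained. ∎

Fix an integer $p_0$ and an interval $[t-\ell,t)$, with $\ell>0$, throughout which some bucket of rank at most $p_0$ exists. For each integer $p\ge p_0$, let $t_p$ be the earliest time such that a bucket of rank at most $p$ exists at every instant of $[t_p,t)$. Then:

- $t_{p+1}\le t_p\le t-\ell$;
- no bucket of rank at most $p$ exists just before $t_p$;
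- throughout $[t_p,t)$, the processor drains buckets of rank at most $p$.

Let $S_J(p)$ be the service given to $J$ in $[t_p,t)$. Define
$$X_J(p)=S_J(p)-\lambda\int_{t_p}^{t}w_J,\qquad Y_J(p)=\lambda\int_{t_p-2^{p/2+1}/m}^{t_p}w_J.$$
By (4),
$$\sum_JX_J(p)\ge(s-\lambda)\ell,\qquad\sum_JY_J(p)\le\frac{2\lambda}{m}\,2^{p/2}.\tag{6}$$

#### 5.2.3 Bound for busy intervals

A reservation may receive more than it accrues at one level $p$. The next lemma shows that, apart from the terms $Y_J(p)$, this excess is offset by its unserved buckets at the other levels.

**Lemma 2.** *For every reservation $J$,*
$$\sum_{p\ge p_0}2^{-p}X_J(p)\le\sum_{p\ge p_0}2^{-p}Y_J(p).$$

**Proof.** Both series converge, since $X_J$ and $Y_J$ are bounded. Whenever $S_J(p)=0$, we have $X_J(p)\le0\le Y_J(p)$. We may therefore assume there is a least $q\ge p_0$ with $S_J(q)>0$, and consider only $p\ge q$.

Let $t^*\le t$ be the end of the last service of $J$ before $t$. Then $t^*>t_q$, so just before $t^*$ the top bucket of $J$ has rank at most $q$. At that moment $J$ has a full bucket of each rank $i$ with $q<i\le r_J$. Let $b_i$ be its capacity, and put $b_i=0$ for $i>r_J$. We claim that, for every $p\ge q$,
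$$X_J(p)\le Y_J(p)+b_{p+1}-\sum_{i=q+1}^{p}b_i.\tag{7}$$

Let $I$ be the amount poured into buckets of $J$ of rank at most $p$ during $[t_p,t^*)$. No such bucket existed just before $t_p$. So $I$ covers both the service given and the full buckets that remain:
$$S_J(p)+\sum_{i=q+1}^pb_i\le I.$$

Let $\mu$ be the first token that contributes to $I$, and let $c$ be the part of its size that accrued before $t_p$. The rest of $\mu$, and all later contributing tokens, accrued within $[t_p,t)$. Hence
$$I\le c+\lambda\int_{t_p}^tw_J.$$
To obtain (7), it remains to show $c\le Y_J(p)+b_{p+1}$.

**Case 1 ($p\ge r_J$).** Here $P\le2^{p/2}$. The accrual interval of $\mu$ is thus shorter than $2^{p/2+1}/m$, and it ends at or after $t_p$. So $c\le Y_J(p)$.

**Case 2 ($p<r_J$).** As the first contributing token, $\mu$ creates a bucket of rank $p$ on top of a bucket $B$ of rank $p+1$. An earlier token created $B$, so by Proposition 1 the capacity of $B$ is at least the size of $\mu$. Bucket $B$ is not drained during $[t_p,t)$, because its rank exceeds $p$. It is not discarded before $t^*$, because $t^*\le d$. So $B$ is still present just before $t^*$, its capacity is $b_{p+1}$, and $c\le b_{p+1}$.

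This proves (7). Multiply (7) by $2^{-p}$ and sum over $p\ge q$. Each $b_i$ with $i>q$ has coefficient
$$2^{-(i-1)}-\sum_{p\ge i}2^{-p}=0,$$
and the lemma follows. ∎

**Lemma 3.** *If some bucket of rank at most $p_0$ exists at every instant of an interval of length $\ell$, then $\ell<2^{(p_0-1)/2}$.*

**Proof.** Sum Lemma 2 over the finitely many reservations that start before $t$, and apply (6):
$$(s-\lambda)\,\ell\,2^{1-p_0}\le\frac{2\lambda}{m}\sum_{p\ge p_0}2^{-p/2}=\frac{2\lambda}{m}\,(2+\sqrt2)\,2^{-p_0/2}.$$
By (5), $\ell\le\frac{2+\sqrt2}{5}\,2^{p_0/2}$. Finally, $(2+\sqrt2)/5<1/\sqrt2$. ∎

#### 5.2.4 Bound for discarded service

**Lemma 4.** *Every reservation $J$ receives at least $P\,w_J(d^-)$ units of service within its window.*

**Proof.** Consider the buckets discarded at time $d$. Let $j_h$ be the token that created the bucket $h$ places above the bottom. This bucket has rank $r_J-h$ and exists throughout $[\sigma_{j_h},d)$. Lemma 3 and $r_J-1<2\log_2P$ give
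$$\frac{Pj_h^2}{m^2}<2^{(r_J-h-1)/2}<P\,2^{-h/2}.$$
Thus $j_h<m2^{-h/4}$. The accrual interval of token $j_h$ therefore has length
$$\frac{(2j_h+1)P}{m^2}\le\frac{3j_hP}{m^2}<\frac{3P}{m}\,2^{-h/4}.$$

A discarded bucket holds at most the size of the token that created it. So the service received is at least the total size of all the other tokens. Their accrual intervals cover the window except for those of the tokens $j_h$ and the final interval $[\sigma_1,d)$. Since $m\ge20$, the uncovered length is at most
$$\frac{P}{m^2}+\frac{3P}{m}\cdot\frac1{1-2^{-1/4}}<\frac{(0.05+18.86)P}{m}<\frac{19P}{m}.$$
The rate is at least $w_J(d^-)$ throughout the window. The service is therefore at least $\lambda(1-19/m)P\,w_J(d^-)=P\,w_J(d^-)$. ∎

#### 5.2.5 Putting it all together

**Proof of Theorem 3.** A job of $\tau_i$ released at time $a$ gets the following reservations.

- A low-criticality job gets the window $[a,a+T_i)$ with rate $z_i(t)u_i^{LO}$.
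- A high-criticality job gets the window $[a,a+xT_i)$ with rate $\theta_i^{LO}$.
- If that job has overrun by time $a+xT_i$, it also gets the window $[a+xT_i,a+T_i)$ with rate $\theta_i^{HI}$.

Once a job is no longer pending, its rates are zero. Serving a reservation means executing its job if the job is pending, and idling otherwise.

*The reservations are valid.* No return occurs while a job is pending. Hence every rate is nonincreasing in its window, and the rate $\theta_i^{HI}$ is used only while $\tau_i$ is in high-criticality mode. The windows of a task are disjoint. So Lemma 1 implies (4).

*Deadlines are met.* Suppose a job is still pending at its deadline $d$. If it has low criticality, Lemma 4 shows that it has received $z_i(d^-)C_i^{LO}$, so it has been stopped. If it has high criticality, its first reservation supplied $\theta_i^{LO}xT_i=C_i^{LO}$. It therefore overran in time to get a second reservation, which supplied $\theta_i^{HI}(1-x)T_i=C_i^{HI}-C_i^{LO}$. Both cases are contradictions.

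*Segments are few.* A segment can begin only when a bucket is created, removed or discarded. Each job has at most two reservations, and each reservation creates fewer than $m$ buckets. This gives fewer than $4m$ such events per job. ∎

### 5.3 Strategies that fail the test

The algorithm relies only on (4), so it also supports strategies that merely avoid overload.

**Corollary 1.** *Suppose that $u_{HI}^{HI}\le1$ and that mode switches never raise a service level. Suppose also that, at all times, $u_{LO}(t)$ plus the utilizations of the high-criticality tasks in their current modes is at most $1$. Then speed $\frac43(1+\varepsilon)$ suffices, with the segment bound of Theorem 3.*

**Proof.** Let $y_i=u_i^{LO}/u_i^{HI}$. For task $\tau_i$, replace $x$ by $x_i=3y_i/(3y_i+1)$ in its rates and windows. Then
$$\theta_i^{LO}=u_i^{LO}+\tfrac13u_i^{HI},\qquad \theta_i^{HI}=(1-y_i)(3y_i+1)\,u_i^{HI}\le\tfrac43u_i^{HI}.$$
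In either mode, $\theta_i(t)$ exceeds the task's current utilization by at most $u_i^{HI}/3$. The total rate is thus at most $4/3$. Rescale the unit of work and apply Section 5.2.5. ∎

This is a task-level analogue of the $4/3$ bound for fluid MC scheduling [9].

## 6 Service Level Tuning under FMC-EDF-VD

We now determine how much speed the original scheduler needs.

**Theorem 4.**

1. *At every speed $s>1+1/\sqrt2$, FMC-EDF-VD is correct for all accepted systems. For every $s\in[1,1+1/\sqrt2)$, it misses a high-criticality deadline on some accepted system with the dropping-off strategy.*
2. *At every speed $s>4/3$, it is correct for all accepted systems with the uniform strategy. For every $s\in[1,4/3)$, it misses a high-criticality deadline on such a system with three tasks.*

### 6.1 Common setup

**A demand inequality.** View FMC-EDF-VD as EDF applied to *parts* of jobs. A high-criticality job released at $a$ in low-criticality mode has a first part of size at most $C_i^{LO}$, due at $a+xT_i$. If it overruns, it has a second part of size at most $C_i^{HI}-C_i^{LO}$, released at the overrun and due at $a+T_i$. Every other job is a single part.

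Suppose some part misses its deadline, and let $t_f$ be the earliest missed deadline. Let $t_0$ be the earliest time such that some part due by $t_f$ is pending at every instant of $[t_0,t_f)$. Shift time, and rescale time and work, so that this interval is $[0,1)$.

The processor performs $s$ units of work in this interval, all on parts released at or after $0$ and due by $1$. No return occurs in it.

A first part has size at most the integral of $\theta_i(t)$ over $[a,a+xT_i)$. A second part that executes in the interval was released by $a+xT_i$, since no earlier deadline was missed. Its size is therefore at most the integral of $\theta_i(t)$ over $[a+xT_i,a+T_i)$. A job released in high-criticality mode has size at most the integral over $[a,a+T_i)$.

For each task, these windows are disjoint and lie in $[0,1)$. Let $E$ be the low-criticality work performed in $[0,1)$. Lemma 1 gives
$$s\le E+1-\int_0^1u_{LO}(t)\,dt.\tag{8}$$
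Also, for each $\tau_i\in\gamma_{LO}$, the budgets $C_i^{LO}$ of its jobs that execute in $[0,1)$ sum to at most $u_i^{LO}$. In particular, $E\le1$.

**Building examples.** For a small $\eta>0$, we specify a high-criticality task by its period and a pair $(\theta,g)$, setting
$$u_i^{LO}=\eta\theta,\qquad u_i^{HI}=\theta+(1-\eta)g.$$
If the values $\theta$ sum to $1-u_{LO}^{LO}$, then $x=\eta$, $\theta_i^{LO}=\theta$ and $g_i=g$. In both examples below, every job has its largest requirement.

### 6.2 Dropping-off and arbitrary strategies

**Sufficiency.** At most $st$ work is performed before time $t$. At most $u_{LO}(t)$ low-criticality work is performed in $[t,1)$. Hence $u_{LO}(t)\ge E-st$, and integrating over $[0,E/s]$ gives $\int_0^1u_{LO}\ge E^2/(2s)$. Since $E\le1\le s$, inequality (8) yields
$$s\le1+E-\frac{E^2}{2s}\le2-\frac1{2s}.$$
A miss therefore implies $s\le1+1/\sqrt2$.

**Necessity.** Fix $s\in[1,1+1/\sqrt2)$ and an integer $n$. We then take $\eta$ small, and the constants in $O(\eta)$ may depend on $n$.

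The low-criticality tasks $A_1,\dots,A_n$ have strictly increasing periods in $[1,1+\eta]$. Their utilizations $v_i=1/n+O(\eta)$ are strictly increasing and sum to $1-\eta$. For $i=1,\dots,n$, the high-criticality task $H_i$ has pair $(\eta/n,v_i)$ and period $1+1/n-i/(ns)$. The charges sum to $u_{LO}^{LO}$, so the system is accepted.

Release one job of each $A_i$ at time $0$. Release one job of $H_i$ at the time $f_i$ when $A_i$ completes. We show by induction that $A_i$ runs in full and that $f_i=i/(ns)+O(\eta)$. This is clear for $i=1$.

For $i<n$, the virtual deadline of $H_i$ is $f_i+O(\eta)<1$. So $H_i$ runs at once and overruns after $O(\eta)$ time. Its charge is $v_i$, so the strategy drops exactly $A_i$, whose job is already complete. The deadline of $H_i$ becomes $1+1/n+O(\eta)$, later than every low-criticality deadline. Hence $A_{i+1}$ runs next, which completes the induction.

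All deadlines are at most $1+1/n+O(\eta)$. The total work is
$$1+\frac1n\sum_{i=1}^n\Big(1+\frac1n-\frac i{ns}\Big)+O(\eta)=2+\frac1n-\frac{n+1}{2ns}+O(\eta).$$
Because $2-1/(2s)>s$, this exceeds the capacity $s(1+1/n)+O(\eta)$ for large $n$ and then small $\eta$. So a high-criticality job misses its deadline. ∎

### 6.3 Uniform strategy

**Sufficiency.** Let $z(t)$ be the common service level. Let $D\subseteq[0,1)$ be the set of times at which low-criticality jobs execute, so that $|D|=E/s$.

Consider one such job, and let $z^*>0$ be the level during its last execution in $[0,1)$. It receives at most $z^*C_i^{LO}$ in this interval, and $z(t)\ge z^*$ whenever it executes. Summing over jobs gives $s\int_Ddt/z(t)\le u_{LO}^{LO}$. By the Cauchy–Schwarz inequality,
$$\frac{E^2}{s^2}\le\int_D\frac{dt}{z(t)}\int_Dz(t)\,dt\le\frac1s\int_0^1u_{LO}(t)\,dt.$$
Now (8) gives $s\le1+E-E^2/s\le1+s/4$. A miss therefore implies $s\le4/3$.

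**Necessity.** Fix $s\in[1,4/3)$ and take three tasks:

- $A$ has low criticality, period $1$ and utilization $s/2$;
- $H_1$ has period $1+\eta$ and pair $(1-s/2-\eta,\ 0)$;
- $H_2$ has period $1/2$ and pair $(\eta,\ s/2)$.

The strategy removes exactly the charge at each switch, so the system is accepted.

Release $A$ and $H_1$ at time $0$. Task $H_1$ runs first and overruns at time $O(\eta)$, with no degradation. Then $A$ runs and completes at time $1/2+O(\eta)$. Release $H_2$ at that moment.

All three deadlines are $1+O(\eta)$, and the total work is $1+s/4+O(\eta)$. Since $1+s/4>s$, a high-criticality job misses its deadline for small $\eta$. ∎

## 7 Conclusion and Future Work

The FMC test is a valid condition on processor rates, but realizing those rates under arbitrary tuning forces fine-grained sharing. On one processor of speed $1+\varepsilon$, the worst-case cost is $\Theta(1/\varepsilon)$ amortized context switches per job, and it can arise even when no job overruns. FMC-EDF-VD keeps its overhead constant and needs extra speed instead. Its thresholds are $4/3$ under uniform tuning and $1+1/\sqrt2$ in general.

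Three questions are not settled here. First, the constants in Theorems 1 and 3 are far apart, and the algorithm has not been tuned for practical use. Second, for four tasks with a bounded period ratio, our bounds leave a gap between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$. Third, it would be useful to characterize the tuning strategies that admit constant overhead at unit speed.

## References

[1] G. Chen, N. Guan, D. Liu, Q. He, K. Huang, T. Stefanov, and W. Yi. Utilization-based scheduling of flexible mixed-criticality real-time tasks. *IEEE Transactions on Computers*, 67(4):543–558, 2018. arXiv:1711.00100.

[2] S. Vestal. Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance. In *RTSS*, 2007.

[3] S. Baruah et al. The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems. In *ECRTS*, 2012.

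[4] J. Ren and L. T. X. Phan. Mixed-criticality scheduling on multiprocessors using task grouping. In *ECRTS*, 2015.

[5] P. Huang et al. Interference constraint graph: A new specification for mixed-criticality systems. In *ETFA*, 2013.

[6] X. Gu et al. Resource efficient isolation mechanisms in mixed-criticality scheduling. In *ECRTS*, 2015.

[7] J. Lee et al. MC-ADAPT: Adaptive task dropping in mixed-criticality scheduling. *ACM Transactions on Embedded Computing Systems*, 16(5s), 2017.

[8] J. Lee et al. MC-Fluid: Fluid model-based mixed-criticality scheduling on multiprocessors. In *RTSS*, 2014.

[9] S. Baruah, A. Easwaran, and Z. Guo. MC-Fluid: Simplified and optimally quantified. In *RTSS*, 2015.

[10] S. Baruah, A. Burns, and Z. Guo. Scheduling mixed-criticality systems to guarantee some service under all non-erroneous behaviors. In *ECRTS*, 2016.

[11] K. Yang, A. Bhuiyan, and Z. Guo. F2VD: Fluid rates to virtual deadlines for precise mixed-criticality scheduling on a varying-speed processor. In *ICCAD*, 2020.

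[12] S. Baruah, N. Cohen, C. G. Plaxton, and D. Varvel. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica*, 15, 1996.

[13] G. Levin et al. DP-FAIR: A simple model for understanding optimal multiprocessor scheduling. In *ECRTS*, 2010.

[14] M. Blue, S. Im, and A. Lindermayr. Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255, 2026.

[15] G. Buttazzo et al. Elastic scheduling for flexible workload management. *IEEE Transactions on Computers*, 51(3):289–302, 2002.

[16] G. Qian. An earlier time for inserting and/or accelerating tasks. *Real-Time Systems*, 2009.

[17] B. Andersson. Uniprocessor EDF scheduling with mode change. In *OPODIS*, 2008.

[18] W.-H. Huang and J.-J. Chen. Techniques for schedulability analysis in mode change systems under fixed-priority scheduling. In *RTCSA*, 2015.

[19] S. Baruah et al. Fair on-line scheduling of a dynamic set of tasks on a single resource. *Information Processing Letters*, 64(1), 1997.

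[20] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 1987.

[21] M. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. In *STOC*, 2019.
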